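\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip,hyperref}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\title{Lower Bounds for Competitive Assignment of Chores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the competitive division of $m$ divisible chores among $n$ agents with additive utilities and equal budgets when everyone must do the same total amount of work. This is the fair assignment model of Hylland and Zeckhauser. Without the workload constraint, Br\^anzei and Sandomirskiy list all competitive utility profiles by inspecting the faces of the Pareto frontier. They asked whether the faces can also be enumerated in polynomial time in constrained problems.

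We show that the constraint doubles the exponent in the number of equilibria. Fix $n\ge2$, allow arbitrary supplies of chores, and assume that no agent's favorite chores suffice to fill her workload. The maximal number of connected components of the set of competitive profiles is then $\Theta(m^{2n-2})$, compared with $O(m^{n-1})$ without the constraint. The lower bound is attained by isolated profiles on an open set of values.

With one unit of each chore, we construct $m^{n-1}e^{\Omega(\sqrt{\log m})}$ isolated profiles for every fixed $n\geq2$, and $n!$ of them for $m=2n$. For two agents and unit supplies, under the same assumption on favorite chores, the maximal number of profiles is $m^{1+o(1)}$ if and only if the maximal number of halving lines of $m$ points in the plane is $m^{1+o(1)}$.

The question about faces has a positive answer for fixed $n$, where $2n-2$ is the optimal exponent for arbitrary supplies. It has a negative answer for fixed $m$, already with three chores.
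\end{abstract}

\section*{List of Symbols}
\begin{tabular}{ll}
$[n]$, $[m]$ & \textbf{Sets of agents and chores.}\\
$\vec v$, $\vec s$ & \textbf{Values and supplies:} $v_{i,j}<0$ and $s_j>0$.\\
$C$ & \textbf{Workload} of each agent: $C=\frac1n\sum_j s_j$.\\
$\vec z$, $\vec u(\vec z)$, $G_{\vec z}$ & \textbf{Allocation,} its utility profile, and its consumption graph.\\
$\tau$, $\alpha$ & \textbf{Weights and offsets} of the agents.\\
$E(n,m)$ & \textbf{Maximal number of components} of the set of competitive profiles.\\
$E_1(n,m)$ & The same maximum over problems with \textbf{unit supplies.}\\
$h(N)$ & \textbf{Maximal number of halving lines} of $N$ points in the plane.
\end{tabular}

\section{Introduction}

The competitive rule divides chores by attaching a wage to each of them and requiring every agent to earn a given amount of virtual money. With equal budgets, its outcomes are Pareto optimal and envy-free. There can be many outcomes, and different ones favor different agents~\cite{BMSY17}. A designer who wants to choose among them needs to know how long the list can be.

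For additive utilities, Br\^anzei and Sandomirskiy~\cite{BS24} showed that all competitive utility profiles can be listed in strongly polynomial time if the number of agents $n$ or the number of chores $m$ is fixed. Their algorithm uses two facts. The Pareto frontier has polynomially many relevant faces, and each face yields at most one candidate profile. For two agents, the list has at most $2m-1$ entries~\cite{BMSY17}.

\paragraph{Constrained problems.} Teaching hours or night shifts are often divided under the requirement that everyone gets the same total amount. This is the \emph{fair assignment} problem of Hylland and Zeckhauser~\cite{HZ79}. The concluding section of~\cite{BS24} proposes extending the method to fair assignment and to problems with caps on individual or total consumption. It identifies the enumeration of faces in these settings as the main question. We answer this question and prove lower bounds on the length of the list that any such extension must produce.

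\subsection{Our Contributions}

Chore $j$ is available in the amount $s_j$, each agent must receive a total amount $C=\frac1n\sum_js_j$, and budgets are equal. Without the workload constraint, supplies can be normalized to one by rescaling the values. With the constraint this is no longer possible. We therefore treat both arbitrary supplies, as in~\cite{AJT17}, and unit supplies, as in~\cite{BS24}.

Call a problem \emph{non-satiated} if, for each agent, the total supply of her most preferred chores is less than $C$. Let $E(n,m)$ be the maximal number of connected components of the set of competitive utility profiles, over non-satiated problems with $n$ agents and at most $m$ chores. Let $E_1(n,m)$ be the same maximum for unit supplies. A maximum over an empty class is zero.

Our main result determines $E(n,m)$ up to a factor depending only on $n$.

\begin{theorem}[\textbf{Main Theorem, Arbitrary Supplies}]\label{th_main}
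There is an absolute constant $A$ such that, for all $n\ge2$ and $m\geq1$,
$$\left\lfloor \frac{m}{3n^2}\right\rfloor^{2n-2}\ \le\ E(n,m)\ \le\ \left(An^2m\right)^{2n-2}.$$
In particular, $E(n,m)=\Theta(m^{2n-2})$ for fixed $n$.
\end{theorem}

Unconstrained problems have only $O(m^{n-1})$ competitive profiles (Remark~\ref{rem_uncon}). So the constraint doubles the exponent, and two agents may already face quadratically many outcomes.

For unit supplies, the count is tied to a classical quantity. Consider an even number $N$ of points in the plane, no three collinear. A \emph{halving line} passes through two of the points and splits the others equally. Let $h(N)$ be the maximal number of such lines.

\begin{theorem}[\textbf{Unit Supplies}]\label{th_unit}
Let $n\geq2$.
\begin{enumerate}
\item[(a)] For every even $N\ge2$ and every integer $K\ge N^4$,
$$E_1(n,2n^2K)\ge K^{n-1}\left(\frac{h(N)}{2N}\right)^{\lfloor n/2\rfloor}.$$
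\item[(b)] $E_1(2,m)\le 2h(2m)+1$ for every $m\geq1$.
\item[(c)] $E_1(n,2n)\ge n!$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
For fixed $n\ge2$, we have $E_1(n,m)\ge m^{n-1}e^{\Omega(\sqrt{\log m})}$. For two agents, $E_1(2,m)=O(m^{4/3})$ and
$$E_1(2,m)=m^{1+o(1)}\quad\Longleftrightarrow\quad h(N)=N^{1+o(1)}.$$
When both parameters grow, $E_1(n,2n)=2^{\Theta(n\log n)}$.
\end{corollary}

The right-hand side of the equivalence was conjectured by Erd\H{o}s, Lov\'asz, Simmons, and Straus~\cite{ELSS73}.

The lower bounds in Theorems~\ref{th_main} and~\ref{th_unit} do not rely on degeneracy. Each holds on a non-empty open set of value matrices. The profiles we count are vertices of the Pareto frontier and are isolated among the competitive profiles. In Theorem~\ref{th_unit}, they come from allocations that split no chore.

We now turn to the question of~\cite{BS24}. In a \emph{problem with caps}, feasible allocations are given by
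\begin{equation}\label{eq_caps}
0\le z_{i,j}\le C_{i,j},\qquad \sum_i z_{i,j}=s_j,\qquad \sum_j z_{i,j}\le C_i,
\end{equation}
where caps may be infinite and the system is assumed to have a solution. The feasible set of fair assignment corresponds to $C_i=C$ and $C_{i,j}=\infty$.

\begin{theorem}[\textbf{Pareto Frontier}]\label{th_faces}
\leavevmode
\begin{enumerate}
\item[(a)] For fixed $n\ge2$, the Pareto frontier of a problem with caps has $O(m^{2n-2})$ faces. A list containing a defining weight vector for every face can be computed in $O(m^{2n-2})$ operations. Both bounds are tight, already for fair assignment with arbitrary supplies.
\item[(b)] For every even $n$, the frontier can have at least $\binom n{n/2}$ inclusion-maximal faces. This happens in fair assignment with three unit chores, and also with two unit chores under individual caps $C_{i,j}$ alone.
\end{enumerate}
\end{theorem}

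\textbf{\emph{Overview of the construction.}} A frontier with many faces may contain few equilibria, since an equilibrium must also balance all the budgets. The difficulty is to achieve this balance at far more vertices than there are parameters in the problem.

We give each agent one very painful chore that only she will do. This keeps all the welfare weights close to one and, in the limit, turns the equilibrium conditions into a piecewise linear system. We call the data of this system a \emph{blueprint}. In a blueprint, the budgets can be balanced along a whole arithmetic progression of allocations at once. For Theorem~\ref{th_main}, we combine a coarse and a fine lattice of allocations, each of dimension $n-1$. For Theorem~\ref{th_unit}(a), we create progressions near every halving line of a given configuration and adjust them so that they all satisfy the same budget equation.

\textbf{\emph{Our method and existing techniques.}} For two agents, the set of feasible utilities is an affine image of a planar section of a three-dimensional zonotope. Such sections can have quadratically many vertices, as shown by the ``Ukrainian Easter eggs'' of Eppstein and coauthors~\cite{BEG95,RWZ09}. We borrow their idea of a coarse zigzag that crosses a fine family of parallel lines. Replacing lines by bundles of parallel copies and inserting a new line at each crossing is an idea of T\'oth~\cite{Tot01}; see also~\cite{Niv08}. The upper bound in Theorem~\ref{th_main} applies real algebraic geometry in dimension $O(n)$, in the spirit of~\cite{DK08,AJT17}. To our knowledge, the passage through blueprints and the constructions that make so many vertices competitive are new.

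\textbf{\emph{Implications for fair division.}} The lower bounds concern the size of the output, so they apply to every listing algorithm without complexity assumptions. They also apply to goods: when bundles have a fixed size, adding a constant to all values does not change preferences. In particular, the classical market with $2n$ agents and $2n$ unit items can have $n!$ isolated competitive profiles (Remark~\ref{rem_square}).

\paragraph{Organization of the paper.} Section~\ref{sec_prelim} gives the definitions. Section~\ref{sec_count} introduces blueprints and derives Theorems~\ref{th_main} and~\ref{th_unit} from the lemmas that follow it. Section~\ref{sec_realize} turns blueprints into problems, Section~\ref{sec_constr} constructs the blueprints, and Section~\ref{sec_upper} contains the upper bounds. Theorem~\ref{th_faces} is proved in Section~\ref{sec_faces}. Section~\ref{sec_concl} discusses the remaining gaps.

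\subsection{Related Work}

\paragraph{Unconstrained chores.} Bogomolnaia, Moulin, Sandomirskiy, and Yanovskaya~\cite{BMSY17} found the maximal number of competitive profiles for $n=2$ and for $m=2$. They also gave examples where it is exponential in $\min\{n,m\}$. The relevant faces of the frontier correspond to the bounded cells of a tropical complex, so the face counts of Develin and Sturmfels~\cite{DS04} bound the number of profiles by $2^{O(n+m)}$. Thus the factorial growth in Theorem~\ref{th_unit}(c) is impossible without the constraint. Finding one equilibrium was recently shown to be CLS-complete~\cite{LMT26}.

\paragraph{Fair assignment.} Alaei, Jalaly Khalilabadi, and Tardos~\cite{AJT17}, building on~\cite{DK08}, compute an equilibrium in polynomial time when $m$ is fixed, or when $n$ is fixed and each agent has a unique favorite item. Equilibria can be irrational~\cite{VY20}. Chen, Chen, Peng, and Yannakakis~\cite{CCPY22} prove hardness results and exhibit a four-agent market with three disconnected equilibria. We are not aware of earlier tight bounds on the number of equilibria, or of a superlinear lower bound for two agents.

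\paragraph{Frontiers under constraints.} For fixed $n$, a polynomial bound on the number of faces follows from the edge-direction method of Onn and Rothblum~\cite{OR04}. Igarashi and Meunier~\cite{IM25} use a polynomial enumeration of optimal faces under category constraints. The contribution of Theorem~\ref{th_faces}(a) is the exact exponent.

\paragraph{Halving lines.} We use the bounds of T\'oth~\cite{Tot01} and Dey~\cite{Dey98}: for even $N\to\infty$,
\begin{equation}\label{eq_halving}
Ne^{\Omega(\sqrt{\log N})}\le h(N)\le O(N^{4/3}).
\end{equation}
A recent preprint~\cite{Ope26} lowers the exponent $4/3$ by an unspecified positive constant. Improvements on either side carry over to $E_1(2,m)$ through Theorem~\ref{th_unit}.

\section{Preliminaries}\label{sec_prelim}

A \emph{fair assignment problem} consists of values $\vec v\in\R^{n\times m}_{<0}$ and supplies $\vec s\in\R^m_{>0}$. A \emph{bundle} is a vector $\vec y\in\R^m_{\ge0}$ with $\sum_jy_j=C$, and its utility to agent $i$ is $u_i(\vec y)=\sum_jv_{i,j}y_j$. A \emph{feasible allocation} $\vec z$ gives each agent a bundle $\vec z_i$ so that $\sum_iz_{i,j}=s_j$ for all $j$. Its utility profile is $\vec u(\vec z)=(u_i(\vec z_i))_{i\in[n]}$.

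Feasible profiles form a polytope $\U$. A \emph{face of the Pareto frontier} is the set of maximizers of $\langle\tau,\vec u\rangle$ over $\U$ for some $\tau\in\R^n_{>0}$. The same definition applies to problems with caps.

The \emph{consumption graph} $G_{\vec z}$ joins agent $i$ and chore $j$ when $z_{i,j}>0$. We will use the following elementary fact: if a non-zero matrix has zero row and column sums, then its support, viewed as a bipartite graph, contains a cycle.

\subsection{The Competitive Rule}

\begin{definition}[Competitive Allocation]
A feasible allocation $\vec z$ is \emph{competitive} if there are prices $\vec p\in\R^m_{<0}$ such that each $\vec z_i$ maximizes $u_i$ over the set of bundles $\vec y$ with $\langle\vec p,\vec y\rangle\le-1$. The profile $\vec u(\vec z)$ is then called competitive as well.
\end{definition}

The signs follow~\cite{BS24}. Since bundles have a fixed size, an increasing affine transformation of the prices gives the usual formulation with non-negative prices and unit budgets.

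Given \emph{weights} $\tau\in\R^n_{>0}$ and \emph{offsets} $\alpha\in\R^n$, we say that $(\tau,\alpha)$ \emph{supports} $\vec z$ if
$$z_{i,j}>0\quad\Longrightarrow\quad \tau_iv_{i,j}+\alpha_i=\max_{k\in[n]}\,(\tau_kv_{k,j}+\alpha_k).$$
Adding the same constant to all offsets does not affect this property.

\begin{lemma}\label{lm_char}
Let $\vec z$ be a feasible allocation and $\vec u=\vec u(\vec z)$.
\begin{enumerate}
\item[(a)] For $\tau\in\R^n_{>0}$, the allocation $\vec z$ maximizes $\langle\tau,\vec u(\cdot)\rangle$ if and only if some pair $(\tau,\alpha)$ supports it. Any such pair supports all the maximizers.
\item[(b)] If a pair $(\tau,\alpha)$ supports $\vec z$ and $\tau_iu_i+C\alpha_i$ does not depend on $i$, then $\vec z$ is competitive. In a non-satiated problem, every competitive allocation has such a pair.
\end{enumerate}
\end{lemma}

These are standard optimality conditions (cf.~\cite{HZ79,AJT17,VY20}). A proof is included in Appendix~\ref{app}.

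\subsection{Middle crossings}

We work with halving lines in dual form. A \emph{line} is a function $\ell(t)=c+xt$. Consider a family of $N$ lines, where $N$ is even and repetitions are allowed. A \emph{middle crossing} is a point that lies on exactly two members of the family, with different slopes, and has $N/2-1$ members strictly above it and $N/2-1$ strictly below.

Middle crossings survive small perturbations of the lines. By point-line duality, their maximal number is therefore $h(N)$. Distinct middle crossings have distinct abscissas. Adding one very high and one very low horizontal line shows that $h(N+2)\ge h(N)$.

\section{Counting Competitive Utility Profiles}\label{sec_count}

This section introduces the auxiliary objects behind the lower bounds and assembles the proofs of the first two theorems.

\begin{definition}[Blueprint]
A \emph{blueprint} for $n$ agents consists of a rate $\lambda>0$ and a non-empty finite set of chores. Chore $j$ has a supply $s_j\in(0,1]$, a slope $x_j\in\R$, and intercepts $c_{i,j}\in\R\cup\{-\infty\}$, $i\in[n]$, at least one of which is finite. Put $X_i(\vec z)=\sum_jx_jz_{i,j}$.

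A feasible allocation $\vec z$ is \emph{consistent} if $G_{\vec z}$ is acyclic and there is a \emph{certificate} $(\vec t,\vec a)\in\R^n\times\R^n$ such that
\begin{enumerate}
\item[(C1)] $X_i(\vec z)-\lambda t_i$ does not depend on $i$;
\item[(C2)] $z_{i,j}>0$ if and only if $i$ maximizes the \emph{bid} $c_{i,j}+x_jt_i+a_i$ among all agents.
\end{enumerate}
\end{definition}

Adding a common constant to all $t_i$ preserves both conditions. So we can always normalize a certificate to have $X_i(\vec z)=\lambda t_i$.

\begin{lemma}[Realization]\label{lm_real}
Suppose that a blueprint has $R$ consistent allocations. Add $n$ chores of unit supply, called \emph{anchors}, and extend each consistent allocation by giving anchor $i$ to agent $i$. There is a non-empty open set of negative value matrices for which:
\begin{itemize}
\item the resulting problem is non-satiated, and all $R$ extended allocations are competitive;
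\item their profiles are distinct vertices of the Pareto frontier and isolated points of the set of competitive profiles.
\end{itemize}
\end{lemma}

The lemma is proved in Section~\ref{sec_realize}. Here is its simplest application.

\begin{example}\label{ex_fact}
Take $n$ unit chores with $x_j=j$, all $c_{i,j}=0$, and $\lambda=1$. For a permutation $\pi$ of $[n]$, give chore $\pi(i)$ to agent $i$ and put $t_i=\pi(i)$, $a_i=-\pi(i)^2/2$. Then $X_i=t_i$. The bid of $i$ for $j$ equals $\big(j^2-(j-\pi(i))^2\big)/2$, which is maximal exactly when $\pi(i)=j$. Hence all $n!$ allocations are consistent. \qed
\end{example}

\begin{proof}[Proof of Theorem~\ref{th_main}]
The upper bound is Lemma~\ref{lm_upper}. For the lower bound, we may assume that $K=\lfloor m/(3n^2)\rfloor\ge1$. Lemma~\ref{lm_lattice} gives a blueprint with $3n(n-1)K+n-1$ chores and at least $K^{2n-2}$ consistent allocations. Together with the anchors, there are at most $3n^2K\le m$ chores. Apply Lemma~\ref{lm_real}.
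\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_unit}]
Part (a) follows from Lemmas~\ref{lm_many} and~\ref{lm_real}, since $2n(n-1)K+n\le2n^2K$. Part (b) follows from Lemma~\ref{lm_two} and the monotonicity of $h$. Part (c) follows from Example~\ref{ex_fact} and Lemma~\ref{lm_real}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
In Theorem~\ref{th_unit}(a), take $K=\lfloor m/(2n^2)\rfloor$ and the largest even $N\le K^{1/4}$. T\'oth's bound in~\eqref{eq_halving} gives the first claim. Part (b) and Dey's bound give the second. Part (b) and the first claim also give the implication from right to left. Conversely, if $E_1(2,m)=m^{1+o(1)}$, then part (a) with $K=N^4$ yields
$$\frac{h(N)}{2N}\le \frac{E_1(2,8N^4)}{N^4}=N^{o(1)}.$$
The last claim combines part (c) with the upper bound of Theorem~\ref{th_main}.
\end{proof}

\begin{remark}[One item per agent]\label{rem_square}
The problem obtained from Example~\ref{ex_fact} has $n$ agents with workload $2$. Replace each agent by two identical twins with workload $1$. Halving the bundles and doubling the prices turns an old equilibrium into a new one. Conversely, twins solve the same linear program. So they get equal utilities, and the sum of their bundles is optimal for the original agent at halved prices. The two sets of competitive profiles are thus affinely isomorphic. Hence a market with $2n$ agents and $2n$ unit items can have $n!$ isolated competitive profiles. \qed
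\end{remark}

\section{Realizing a blueprint}\label{sec_realize}

\begin{proof}[Proof of Lemma~\ref{lm_real}]
Subtracting a constant $\kappa$ from all slopes preserves consistency: all $X_i$ change by the same amount, and replacing $a_i$ by $a_i+\kappa t_i$ restores the bids. So assume that all $x_j<0$. Below, $C>1$ is the workload after the anchors are added.

For small $\varepsilon>0$, let $V_\varepsilon$ be the open set of matrices whose entries $v_{i,j}$ differ by less than $\varepsilon^2$ from
$$\begin{cases}
x_j+\varepsilon c_{i,j}&\text{if $j$ belongs to the blueprint and $c_{i,j}$ is finite,}\\
-\lambda/\varepsilon&\text{if $j$ is the anchor of $i$,}\\
-1/\varepsilon^2&\text{otherwise.}
\end{cases}$$
All these entries are negative.

\emph{Step 1: competitiveness.} Fix a consistent allocation with a certificate $(\vec t,\vec a)$ such that $X_i=\lambda t_i$, and let $\vec z$ be its extension. Its utilities are $u_i=-\lambda/\varepsilon+X_i+O(\varepsilon)$. We look for a supporting pair of the form $\tau_i=1+\varepsilon t_i'$, $\alpha_i=\varepsilon a_i'$. The expressions on the left below are affine functions of $(\vec t',\vec a')$. As $\varepsilon\to0$, their coefficients converge uniformly over $V_\varepsilon$:
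\begin{align}
\tau_iu_i+C\alpha_i+\lambda/\varepsilon\ &\longrightarrow\ X_i-\lambda t_i',\label{eq_budget}\\
(\tau_iv_{i,j}+\alpha_i-x_j)/\varepsilon\ &\longrightarrow\ c_{i,j}+x_jt_i'+a_i'\qquad\text{for finite }c_{i,j}.\label{eq_bid}
\end{align}
Consider the following linear system in $(\vec t',\vec a')$. For each agent, the left-hand side of~\eqref{eq_budget} vanishes. For each chore with consumers $i_1,\dots,i_r$ and each $l=2,\dots,r$, the left-hand sides of~\eqref{eq_bid} for $i_1$ and $i_l$ are equal.

The limit system is solved by $(\vec t,\vec a)$ and has full row rank. Indeed, its first $n$ equations involve only $\vec t'$, with matrix $-\lambda I$. In the other equations, the coefficients of $\vec a'$ form the incidence matrix of the graph with edges $\{i_1,i_l\}$. This graph is a forest, since it arises from $G_{\vec z}$ by contracting each chore into one of its consumers. Hence, for small $\varepsilon$, the actual system has a solution that tends to $(\vec t,\vec a)$ uniformly over $V_\varepsilon$.

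For this solution, the weights are positive and the strict inequalities between finite bids in (C2) persist. Entries of order $-1/\varepsilon^2$ never attain the maximum in their column. So the consumers of each chore $j$, including the anchors, are \emph{exactly} the maximizers of $\tau_iv_{i,j}+\alpha_i$. By Lemma~\ref{lm_char}(b), $\vec z$ is competitive. We fix an $\varepsilon$ that works for all $R$ allocations.

\emph{Step 2: distinct vertices.} By Lemma~\ref{lm_char}(a), any maximizer $\vec z'$ of $\langle\tau,\vec u(\cdot)\rangle$ has $G_{\vec z'}\subseteq G_{\vec z}$. Then $\vec z'-\vec z$ has zero row and column sums and is supported on a forest, so $\vec z'=\vec z$. Thus $\vec u(\vec z)$ is a vertex of the frontier, and no other feasible allocation has this profile.

\emph{Step 3: isolation.} Remove from $V_\varepsilon$ all matrices with two equal entries in a row. The remaining problems are non-satiated because $s_j\le1<C$.

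For each of the $R$ allocations $\vec z$, put $w_{i,j}=v_{i,j}-u_i(\vec z_i)/C$. This is a non-zero linear form in $\vec v$, since the coefficient of $v_{i,j}$ is $1-z_{i,j}/C>0$. For each simple cycle $(i_1,j_1,\dots,i_L,j_L,i_{L+1}=i_1)$, $L\ge2$, of the complete agent-chore graph, consider
\begin{equation}\label{eq_poly}
\prod_{l=1}^Lw_{i_l,j_l}-\prod_{l=1}^Lw_{i_{l+1},j_l}.
\end{equation}
The cycle has an edge $(i,j)$ outside the forest $G_{\vec z}$, and the variable $v_{i,j}$ occurs in just one of the $2L$ factors. So~\eqref{eq_poly} is a non-zero polynomial in $\vec v$. Remove the zero sets of these finitely many polynomials as well. A non-empty open set remains; let $\vec v$ belong to it.

Suppose that competitive allocations $\vec z^k\ne\vec z$ satisfy $\vec u(\vec z^k)\to\vec u(\vec z)$. By compactness and Step~2, $\vec z^k\to\vec z$, so $G_{\vec z}\subseteq G_{\vec z^k}$ for large $k$. The matrix $\vec z^k-\vec z$ is then supported on $G_{\vec z^k}$, which must contain a simple cycle. Passing to a subsequence, we may assume that the cycle does not depend on $k$.

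By Lemma~\ref{lm_char}(b), after a common shift of offsets, $\vec z^k$ is supported by a pair with $\alpha^k_i=-\tau^k_iu_i(\vec z^k_i)/C$. Defining $w^k_{i,j}$ from $\vec z^k$ as above, we get $\tau^k_{i_l}w^k_{i_l,j_l}=\tau^k_{i_{l+1}}w^k_{i_{l+1},j_l}$ along the cycle. Multiply these equations, cancel the weights, and let $k\to\infty$. We find that~\eqref{eq_poly} vanishes at $\vec v$, a contradiction.
\end{proof}

\section{Blueprints with many consistent allocations}\label{sec_constr}

In this section, each chore is contested by two agents. A \emph{chore for the pair $i<k$ with line $\ell(t)=c+xt$} has slope $x$, intercept $c$ for $i$, intercept $0$ for $k$, and intercept $-\infty$ for everyone else. The bid of $i$ minus the bid of $k$ is its \emph{score}
$$\ell(t_i-t_k)+a_i-a_k.$$
Condition (C2) says that the chore goes to $i$ if the score is positive, goes to $k$ if it is negative, and is shared if it is zero.

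For an integer $K\ge1$, put $\Theta=\{\pm\frac12,\pm\frac32,\dots,\pm(K-\frac12)\}$. For any integer $D$ with $|D|\le K$, exactly $K+D$ of the $2K$ elements of $\Theta$ are smaller than $D$.

\subsection{Arbitrary supplies}

\begin{lemma}\label{lm_lattice}
For $n\ge2$ and $K\ge1$, there is a blueprint with $3n(n-1)K+n-1$ chores and at least $K^{2n-2}$ consistent allocations.
\end{lemma}

\begin{proof}
Put $\lambda=2n$ and $\delta=1/(4nK)$. Each pair $i<k$ gets three types of chores:
\begin{center}
\begin{tabular}{cccc}
type & line & parameter & supply\\\hline
$0$ & $-\theta$ & $\theta\in\Theta$ & $1$\\
$1$ & $t-\delta\theta$ & $\theta\in\Theta$ & $2\delta$\\
$2$ & $2t-\theta$ & $\theta\in\Theta$ & $1$
\end{tabular}
\end{center}
There is one exception. For pairs with $k=n$, the parameter of type $0$ runs over the $2K+1$ integers $-K,\dots,K$, and the two chores with $\theta=\pm K$ have supply $1/2$. The total number of chores is as claimed.

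Take any $\vec g,\vec f\in\{0,\dots,K-1\}^n$ with $g_n=f_n=0$. We construct a consistent allocation with the certificate
$$\vec t=\delta\vec f-\vec g,\qquad\vec a=\vec g.$$
For a pair $i<k$, write $G=g_i-g_k$ and $F=f_i-f_k$. The scores of the three types are
$$G-\theta,\qquad\delta(F-\theta),\qquad -G-\theta+2\delta F.$$
As $|2\delta F|<1/2$, the last score has the sign of $-G-\theta$. The only zero scores belong to the type-$0$ chores with $\theta=g_i$ of the pairs $(i,n)$. Each of these $n-1$ chores has supply $1$.

Allocate the chores according to their scores, for the moment splitting the tied ones equally. From the pair she forms with any other agent $k$, agent $i$ receives the amounts
\begin{equation}\label{eq_amounts}
K+(g_i-g_k),\qquad2\delta\big(K+(f_i-f_k)\big),\qquad K-(g_i-g_k)
\end{equation}
of types $0$, $1$, and $2$. For $i<k$ this follows by counting parameters; in an exceptional pair, the first amount is $\frac12+(K+G-1)+\frac12$. For $i>k$ it follows by taking complements. Thus the total amount of agent $i$ is
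$$(n-1)K(2+2\delta)+\rho_i,\qquad\text{where}\quad\rho_i=2\delta\sum_{k}(f_i-f_k).$$
We have $\sum_i\rho_i=0$ and $|\rho_i|<2\delta nK=1/2$. For each $i<n$, change her share of the tied chore to $1/2-\rho_i\in(0,1)$ and give the rest to agent $n$. Now all agents, including $n$, have the same total amount. The allocation is feasible and satisfies (C2). The shared chores connect the agents in a star, so the consumption graph is acyclic.

Chores of type $0$ have zero slope. Hence~\eqref{eq_amounts} gives
$$X_i=(n-1)K(2\delta+2)+2\sum_k(t_i-t_k).$$
Therefore $X_i-2nt_i$ does not depend on $i$, which is (C1).

The amounts of types $1$ and $2$ in the pairs $(i,n)$ determine $\vec f$ and $\vec g$. So all $K^{2n-2}$ allocations are distinct.
\end{proof}

\subsection{Unit supplies}

Fix an even $N\geq2$ and write $h=h(N)$. Suppose that each line $\ell$ of a family is assigned a \emph{spacing} $\sigma_\ell>0$. Call a middle crossing of lines $A,B$ with slopes $x_A,x_B$ \emph{tuned} if
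$$\sigma_A+\sigma_B=(x_B-x_A)^2.$$
This identity will allow all crossings to use the same rate $\lambda$. A given family may have many more middle crossings than lines, so we cannot expect to tune them all. We first modify the family.

\begin{lemma}\label{lm_tune}
There is a family of an even number $M\le4Nh$ of lines with spacings that has at least $h^2$ tuned middle crossings.
\end{lemma}

\begin{proof}
Start with $N$ lines having $h$ middle crossings. For a middle crossing $e$ of lines $A_e,B_e$, let $\mu_e=(A_e+B_e)/2$.

We may assume that $\mu_e$ contains no other middle crossing $e'$. This is automatic if $e'$ lies on $A_e$ or $B_e$. Otherwise, raising the two lines through $e'$ by the same amount moves $e'$ vertically and leaves $\mu_e$ in place. So a small generic perturbation of the intercepts removes all such incidences.

Call the lines $\mu_e$ \emph{extra}. If $h$ is odd, add one more extra line, horizontal and above all the crossings. Let $b_e$ be the number of extra lines above $e$ minus the number below $e$. The number of extra lines other than $\mu_e$ is odd and at most $h$, so $b_e$ is odd and $|b_e|\le h$.

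For small $\beta>0$, replace each original line $\ell$ by the copies $\ell+\beta r$, $r=-h,\dots,h$. Replace each $\mu_e$ by $\mu_e+\beta b_e/4$, and keep the horizontal line if there is one. The size of the new family is even and at most $N(2h+1)+h+1\le4Nh$.

Fix $e$ and an integer $q$ with $|q|\le h/2$. Let $(t,y)$ be the intersection of $B_e+\beta q$ and $\mu_e+\beta b_e/4$. Then
$$B_e(t)=y-\beta q,\qquad A_e(t)=2\mu_e(t)-B_e(t)=y-\beta\,(b_e/2-q).$$
We compute the number of lines above $(t,y)$ minus the number below. The copies of $B_e$ contribute $-2q$. The number $b_e/2-q$ lies in $\mathbb Z+\frac12$ and has absolute value at most $h$. So no copy of $A_e$ passes through the point, and these copies contribute $2q-b_e$.

As $\beta\to0$, the point tends to $e$. For small $\beta$, the copies of the other $N-2$ original lines therefore miss it and contribute $0$. The other extra lines miss it and contribute $b_e$. The total is zero, so $(t,y)$ is a middle crossing. There are at least $h$ choices of $q$ for each $e$, which gives at least $h^2$ distinct crossings.

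Let $d_e>0$ be the absolute difference between the slopes of $B_e$ and $\mu_e$, and put $\omega=\frac12\min_ed_e^2$. Assign the spacing $d_e^2-\omega$ to the line replacing $\mu_e$, and the spacing $\omega$ to all other lines. All the crossings found above are tuned.
\end{proof}

\begin{lemma}\label{lm_pair}
For every integer $K\ge N^4$, there is a two-agent blueprint with $4K$ unit chores and at least $Kh/(2N)$ consistent allocations that split no chore.
\end{lemma}

\begin{proof}
We identify the chores of the pair $(1,2)$ with their lines. Suppose that, at abscissa $t$, the upper half of the lines lies strictly above the lower half. Let $\Phi(t)$ be the sum of the slopes in the upper half minus the sum in the lower half. If
\begin{equation}\label{eq_fix}
\Phi(t)=\lambda t,
\end{equation}
then giving the upper half to agent $1$ and the rest to agent $2$ is consistent. A certificate is $\vec t=(t,0)$, $\vec a=(0,y)$, where $y$ is any height strictly between the halves. Different solutions of~\eqref{eq_fix} give different allocations, since $X_1-X_2=\lambda t$. It remains to construct many solutions.

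\emph{Step 1: a progression at each crossing.} Take the family from Lemma~\ref{lm_tune} and $R=h^2$ of its tuned crossings, with abscissas $T_1<\dots<T_R$. Put $P=\lfloor K/(2Nh)\rfloor$. Since $h\le N^2/2$, we have $P\ge1$ and $R\le K$. For small $\eta>0$, set $\lambda=2/\eta$ and replace each line $\ell$ by the copies
$$\ell+\eta\sigma_\ell r,\qquad r=1,\dots,P.$$
Let crossing $e\in[R]$ be formed by lines $A,B$ with $d=x_B-x_A>0$. Mark the abscissas
$$t_{e,q}=T_e+\eta\left(dq-\frac{\sigma_BP}{d}\right),\qquad q=0,\dots,P.$$
For small $\eta$, all marked points are distinct. Since $d^2=\sigma_A+\sigma_B$, we have
$$A(t_{e,q})+\eta\sigma_Aq=B(t_{e,q})+\eta\sigma_B(P-q).$$
Exactly $P-q$ copies of $A$ and $q$ copies of $B$ lie strictly above this common height. For small $\eta$, the only other lines above it are the copies of the $M/2-1$ lines that pass above the crossing. Together they form the upper half, and all remaining lines are strictly lower than them. Hence $\Phi(t_{e,q})=\Phi_e+2dq$, where $\Phi_e$ depends on neither $q$ nor $\eta$. It follows that
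$$\Delta_e=\lambda t_{e,q}-\Phi(t_{e,q})=\frac{2T_e}{\eta}-\frac{2\sigma_BP}{d}-\Phi_e$$
does not depend on $q$.

\emph{Step 2: aligning the progressions.} For each $e<R$, add the two lines $\pm J_e(t-S_e)$, where
$$S_e=\frac{T_e+T_{e+1}}2,\qquad J_e=\frac{\Delta_{e+1}-\Delta_e}4.$$
As $\eta\to0$, we have $J_e\to+\infty$, the marked points stay away from $S_e$, and the heights of all copies at the marked points remain bounded. So, for small $\eta$, at every marked point one of the two new lines is above all copies and the other is below them. Thus the halves remain strictly separated, and the two lines add $2J_e\sign(t-S_e)$ to $\Phi(t)$.

Passing from crossing $e$ to crossing $e+1$ increases the total addition by $4J_e=\Delta_{e+1}-\Delta_e$. Therefore $\lambda t-\Phi(t)$ now has the same value $\Delta$ at all marked points. Translate the lines and the marked points horizontally by $-\Delta/\lambda$. All marked points then solve~\eqref{eq_fix}.

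There are $R(P+1)\ge Kh/(2N)$ of them. The number of lines is $MP+2(R-1)$, which is even and at most $2K+2K$. We bring it to exactly $4K$ by adding pairs of horizontal lines, one very high and one very low.
\end{proof}

\begin{lemma}\label{lm_many}
For $n\ge2$ and every integer $K\ge N^4$, there is a blueprint with $2n(n-1)K$ unit chores and at least $K^{n-1}(h/(2N))^{\lfloor n/2\rfloor}$ consistent allocations that split no chore.
\end{lemma}

\begin{proof}
Group the agents into couples $\{1,2\},\{3,4\},\dots$, leaving agent $n$ single if $n$ is odd. Each couple gets its own copy of the blueprint from Lemma~\ref{lm_pair}, whose rate $\lambda$ we keep. Every other pair gets $4K$ unit chores with the lines
$$\pm J(t-\Gamma\theta),\qquad\theta\in\Theta,$$
where $\Gamma$ is large and $J=\lambda\Gamma/(2n)$. There are $4K\binom n2$ chores in total.

For each couple, choose one of the allocations from Lemma~\ref{lm_pair} and normalize its certificate $(t_i^0,a_i^0)$ so that the slopes received by agent $i$ sum to $\lambda t_i^0$. For a single agent, put $t^0_n=a^0_n=0$. Choose also $\vec g\in\{0,\dots,K-1\}^n$ that is constant on couples and has $g_n=0$. Set $\vec t=\vec t^0+\Gamma\vec g$ and $\vec a=\vec a^0$.

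The scores within couples are unchanged. Take $\Gamma$ so large that, for all of the finitely many choices, the scores in any other pair $i<k$ have the signs of $\pm(g_i-g_k-\theta)$. For each $\theta$, agent $i$ then receives the chore of slope $J\sign(g_i-g_k-\theta)$, and agent $k$ receives the opposite one. So this pair adds $2J(g_i-g_k)$ to $X_i$ and $2J(g_k-g_i)$ to $X_k$.

Every agent receives $2K$ chores from each pair she belongs to, so the allocation is feasible. No chore is shared. Finally,
$$X_i=\lambda t_i^0+2J\sum_k(g_i-g_k)=\lambda t_i-2J\sum_kg_k,$$
which gives (C1). The allocation determines $\vec g$ and the choices of the couples. The number of allocations is therefore at least $(Kh/(2N))^{\lfloor n/2\rfloor}K^{\lceil n/2\rceil-1}$, as claimed.
\end{proof}

\section{Upper bounds on the number of competitive profiles}\label{sec_upper}

\subsection{Arbitrary supplies}

We use Milnor's theorem~\cite{Mil64}: a subset of $\R^k$ defined by polynomial equations of degree at most $r$ has at most $r(2r-1)^{k-1}$ connected components. A condition $\varphi\ge0$ or $\varphi>0$ can be written as $\varphi=\xi^2$ or $\varphi\xi^2=1$ with a new variable $\xi$, and projections do not increase the number of components. Consequently, a set in dimension $O(n)$ defined by $O(n)$ equations and inequalities of degree at most two has $2^{O(n)}$ components.

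\begin{lemma}\label{lm_upper}
In a non-satiated problem with $n\geq2$ agents and $m$ chores, the set of competitive profiles has at most $(An^2m)^{2n-2}$ connected components, where $A$ is an absolute constant.
\end{lemma}

\begin{proof}
Drop the workload constraint, and record for each allocation both the utilities of the agents and their total amounts. The resulting set is the Minkowski sum
$$Q=\sum_{j=1}^ms_j\conv\{(v_{i,j}\vec e_i,\vec e_i):i\in[n]\}\subset\R^n\times\R^n.$$
Its dimension $d$ is at most $2n-1$, because the amounts have a fixed sum. Let $\mathcal N\subset\R^{4n}$ be the set of pairs $(\vec y,\nu)$ such that $\vec y$ maximizes $\langle\nu,\cdot\rangle$ over $Q$. A pair $\nu=(\tau,\alpha)$ supports an allocation exactly when the corresponding point of $Q$ is such a maximizer. By Lemma~\ref{lm_char}(b), the competitive profiles form the projection to $\vec u$ of the subset of $\mathcal N$ given by
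\begin{equation}\label{eq_semi}
\vec y=(\vec u,(C,\dots,C)),\qquad\tau_i>0,\qquad\tau_iu_i+C\alpha_i=0\quad(i\in[n]).
\end{equation}

We cover $\mathcal N$ by simple polyhedra. For each face $F$ of $Q$, choose a point $\vec y_F$ in its relative interior and a vector $\nu_F$ in the relative interior of its normal cone. Let $W$ be the normal cone of $Q$ itself, which is a linear subspace. A \emph{flag} is a chain of faces $F_0\subset\dots\subset F_d=Q$ with $\dim F_k=k$. Taking the barycentric subdivisions of each face and of its normal cone, we see that $\mathcal N$ is the union of the sets
$$\conv(\vec y_{F_0},\dots,\vec y_{F_k})\times\big(\cone(\nu_{F_k},\dots,\nu_{F_{d-1}})+W\big)$$
over all flags and all $k=0,\dots,d$. The first factor is a simplex and the second is a simplicial cone plus a subspace. So each set is given by $O(n)$ linear constraints, and its intersection with~\eqref{eq_semi} has $2^{O(n)}$ components.

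It remains to count the flags. Each edge of $Q$ is parallel to an edge of a summand, so there are at most $D=\binom n2m$ edge directions. The direction space of $F_k$ is spanned by that of $F_{k-1}$ and one edge direction. This leaves at most $D^{d-1}$ possibilities for the direction spaces of $F_1,\dots,F_{d-1}$. A polytope has at most two facets with a given direction space, so there are at most $2^dD^{d-1}$ flags. The number of components is thus at most $(d+1)\,2^dD^{d-1}\,2^{O(n)}\le(An^2m)^{2n-2}$.
\end{proof}

\subsection{Two agents and unit supplies}

\begin{lemma}\label{lm_two}
A non-satiated problem with two agents and $m$ unit chores has at most $2h(2m)+1$ competitive profiles.
\end{lemma}

\begin{proof}
By Lemma~\ref{lm_char}, competitive profiles lie on the Pareto frontier, which is a polygonal path. We show that each edge has at most one of them in its relative interior, and that the path has at most $h(2m)+1$ vertices.

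Fix an edge with normal $\tau$. Average two allocations that attain its endpoints. They are different, so the average shares some chore $j$. Let $\vec u$ be a competitive profile in the relative interior of the edge. After rescaling, its pair from Lemma~\ref{lm_char}(b) has the weights $\tau$. This pair also supports the average, so $\alpha_2-\alpha_1=\tau_1v_{1,j}-\tau_2v_{2,j}$. Hence the edge determines both $\tau_1u_1+\tau_2u_2$ and $\tau_1u_1-\tau_2u_2=C(\alpha_2-\alpha_1)$. It therefore determines $\vec u$.

To count the vertices, cut each chore $j$ into two halves and associate the line $tv_{1,j}-v_{2,j}$ with each half. For every vertex $\vec u$, pick $t_{\vec u}>0$ such that $\vec u$ is the unique maximizer for the weights $(t_{\vec u},1)$. Giving agent $1$ any $m$ halves whose lines have the largest total height at $t_{\vec u}$ produces the profile $\vec u$.

Perturb the $2m$ lines so that no two are parallel, no three are concurrent, and all heights at each $t_{\vec u}$ are distinct. If the perturbation is small, the upper half at $t_{\vec u}$ is one of the sets that were optimal before. So different vertices have different upper halves. As $t$ increases, the upper half changes only at middle crossings, and there are at most $h(2m)$ of those.
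\end{proof}

\section{The Pareto frontier of constrained problems}\label{sec_faces}

\subsection{A fixed number of agents}

\begin{proof}[Proof of Theorem~\ref{th_faces}(a)]
For $\tau\in\R^n_{>0}$ and $\alpha\in\R^n_{\le0}$, call a solution $\vec z$ of~\eqref{eq_caps} \emph{compatible} with $(\tau,\alpha)$ if:
\begin{itemize}
\item $\sum_jz_{i,j}=C_i$ whenever $\alpha_i<0$;
\item $z_{i,j}=C_{i,j}$ or $z_{k,j}=0$ whenever $\tau_iv_{i,j}+\alpha_i>\tau_kv_{k,j}+\alpha_k$.
\end{itemize}
These are the optimality conditions for maximizing $\langle\tau,\vec u(\cdot)\rangle$, with multipliers $-\alpha_i$ on the total caps. By linear programming duality, for each $\tau$ there is an $\alpha$ with a compatible allocation. Whenever a compatible allocation exists, the compatible allocations are exactly the maximizers.

In the $(2n-2)$-dimensional space $\{(\tau,\alpha):\tau_n=1,\ \alpha_n=0\}$, consider the $O(m)$ hyperplanes
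$$\tau_iv_{i,j}+\alpha_i=\tau_kv_{k,j}+\alpha_k,\qquad\alpha_i=\alpha_k,\qquad\tau_i=0\qquad(i<k,\ j\in[m]).$$
An arrangement of $O(m)$ hyperplanes in fixed dimension $d\ge2$ has $O(m^d)$ cells of all dimensions. It can be constructed, with a sample point in each cell, in $O(m^d)$ operations~\cite{EOS86,ESS93}. Output the weight vectors of all samples whose weights are positive.

To see that no face is missed, take its weight vector $\tau$, scaled so that $\tau_n=1$, and the corresponding $\alpha\le0$. Let $(\tau',\alpha')$ be the sample from the cell containing $(\tau,(\alpha_i-\alpha_n)_{i})$. Shift $\alpha'$ by a common constant so that $\max_i\alpha_i'=\max_i\alpha_i$. Then $\alpha'\le0$, and $\alpha'$ has the same zero coordinates as $\alpha$. The two pairs therefore have the same non-empty set of compatible allocations, so $\tau'$ and $\tau$ define the same face.

The bounds are tight because the $\Omega(m^{2n-2})$ profiles constructed for Theorem~\ref{th_main} are distinct vertices of the frontier.
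\end{proof}

\begin{remark}\label{rem_uncon}
If there are no total caps, then $\alpha=0$ and the arrangement has dimension $n-1$. This gives the standard bound of $O(m^{n-1})$ faces. In an unconstrained problem, each face yields at most one competitive profile~\cite{BS24}, so the same bound applies to the profiles. \qed
\end{remark}

\subsection{A fixed number of chores}

\begin{proof}[Proof of Theorem~\ref{th_faces}(b)]
Fix numbers $0<\pi<\gamma_1<\dots<\gamma_n<1$. For each $S\subset[n]$ of size $n/2$, we construct an allocation $\vec z^S$ that maximizes weighted welfare for some positive weights. We then check that $(\vec z^S+\vec z^{S'})/2$ is not such a maximizer if $S\ne S'$. It follows that no face contains two of the profiles $\vec u(\vec z^S)$, which proves the claim.

\emph{Fair assignment.} Let agent $i$ have the values $(-1,\gamma_i-2,-2)$. Adding $2$ to all values only translates $\U$, so we work with $(1,\gamma_i,0)$. Give the bundle $(\frac2n,\frac1n,0)$ to agents in $S$ and $(0,\frac1n,\frac2n)$ to the others.

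For $i\in S$, put $\tau_i=\frac{1-\pi}{1-\gamma_i}>1$ and $\alpha_i=1-\tau_i$. For $i\notin S$, put $\tau_i=\pi/\gamma_i<1$ and $\alpha_i=0$. The vectors $(\tau_iv_{i,j}+\alpha_i)_j$ equal $(1,\pi,1-\tau_i)$ and $(\tau_i,\pi,0)$, respectively. So this pair supports $\vec z^S$.

The symmetric difference of $S$ and $S'$ contains two agents $i\ne k$. In the average allocation, both consume all three chores. A supporting pair would satisfy $\tau_iv_{i,j}+\alpha_i=\tau_kv_{k,j}+\alpha_k$ for $j=1,2,3$. This forces $\gamma_i=\gamma_k$, which is false.

\emph{Individual caps.} Let agent $i$ have the values $(-1,-\gamma_i)$, and impose only the caps $z_{i,1}\le\frac3{2n}$. Give $(\frac3{2n},\frac2n)$ to agents in $S$ and $(\frac1{2n},0)$ to the others. Put $\tau_i=\pi/\gamma_i$ for $i\in S$ and $\tau_i=1$ otherwise. For chore $1$, agents in $S$ have weighted disutility below $1$ and are at their caps, while the others are tied at $1$. For chore $2$, agents in $S$ are tied at the minimal weighted disutility $\pi$. So $\vec z^S$ is a maximizer.

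In the average allocation, two agents $i\neq k$ receive $(\frac1n,\frac1n)$, strictly within their bounds. Optimality would require $\tau_i=\tau_k$ and $\tau_i\gamma_i=\tau_k\gamma_k$, which is again impossible.
\end{proof}

\paragraph{Algorithmic consequences.} The algorithm of~\cite{BS24} goes over a \emph{rich family} of graphs. Such a family contains, for each strictly negative Pareto optimal profile, the consumption graph of some allocation with this profile. In fair assignment, two Pareto optimal allocations with the same graph have a common supporting pair, so their profiles lie in a common face. In the three-chore example, every rich family therefore has at least $\binom n{n/2}$ members. Thus the agent-item parity of~\cite{BS24} fails under the workload constraint, and enumerating a rich family cannot replace the algorithm of~\cite{AJT17} for fixed $m$.

\section{Concluding remarks}\label{sec_concl}

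For a fixed number of agents and arbitrary supplies, we found the order of growth of the Pareto frontier and, in non-satiated problems, of the number of equilibrium components. For unit supplies, our results leave two gaps.

\textbf{Three or more agents.} Our explicit bounds on $E_1(n,m)$ are $m^{n-1}e^{\Omega(\sqrt{\log m})}$ and $O(m^{2n-2})$. The construction for Theorem~\ref{th_main} uses supplies whose ratio grows linearly in $m$. Corollary~\ref{cor} shows that unequal supplies are necessary to reach the exponent $2n-2$ when $n=2$. We do not prove this for $n\ge3$.

\textbf{Two agents.} Theorem~\ref{th_unit}(a) increases the size of the configuration polynomially. This suffices for the equivalence in Corollary~\ref{cor}, but it does not show that $E_1(2,m)=\Theta(h(2m))$.

\appendix
\section{Characterization of competitive allocations}\label{app}

\begin{proof}[Proof of Lemma~\ref{lm_char}]
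For a pair $(\tau,\alpha)$, put $q_j=\max_k(\tau_kv_{k,j}+\alpha_k)$. Every bundle $\vec y$ satisfies
\begin{equation}\label{eq_weak}
\tau_iu_i(\vec y)+C\alpha_i\le\langle\vec q,\vec y\rangle,
\end{equation}
with equality exactly when $\tau_iv_{i,j}+\alpha_i=q_j$ on the support of $\vec y$.

(a) Summing~\eqref{eq_weak} over the bundles of a feasible allocation bounds its weighted welfare by $\langle\vec q,\vec s\rangle-C\sum_i\alpha_i$. Equality holds exactly for the supported allocations. By linear programming duality, the minimum of this bound over $\alpha$ is attained and equals the maximal welfare. Both statements follow.

(b) Shift the offsets so that $\alpha\le0$. Then all $q_j$ are negative, and so is the common value $B=\tau_iu_i+C\alpha_i=\langle\vec q,\vec z_i\rangle$. By~\eqref{eq_weak}, any bundle with $\langle\vec q,\vec y\rangle\le B$ has $u_i(\vec y)\le u_i$. So $\vec z$ is competitive with the prices $\vec q/|B|$.

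Conversely, let $\vec z$ be competitive with prices $\vec p$ in a non-satiated problem. Duality for the linear program of agent $i$ gives $\mu_i\ge0$ and $\nu_i\in\R$ such that $v_{i,j}\le\mu_ip_j+\nu_i$ for all $j$, with equality if $z_{i,j}>0$, and $\mu_i(\langle\vec p,\vec z_i\rangle+1)=0$. If $\mu_i=0$, agent $i$ fills her workload with her most preferred chores, contrary to non-satiation. So $\mu_i>0$.

Put $\tau_i=1/\mu_i$ and $\alpha_i=-\nu_i/\mu_i$. Then $\tau_iv_{i,j}+\alpha_i\le p_j$, with equality if $z_{i,j}>0$. Hence this pair supports $\vec z$, and $\tau_iu_i+C\alpha_i=\langle\vec p,\vec z_i\rangle=-1$ for all $i$.
\end{proof}

\end{document}
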